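# When Hiding Protects: On the Lifetime of Spuriously Forgotten Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Finetuning can hide old facts without erasing them, and the resulting collapse of recall is usually treated as damage to be prevented. We ask whether the collapse is itself what keeps the facts alive. We answer in two versions of the associative memory of Palit et al. (2026), trained without weight decay on new answers that avoid the old ones.

In the first, the first layer is frozen and a memory of dimension $d$ holds order $d$ facts. SGD on a stream of random new facts hides most of them in $O(1)$ steps, yet with high probability erases only $O(\log^{3/2}T)$ of them in $T$ steps. Projecting the shared key direction out of the updates prevents the collapse. On the same data it brings the old facts to chance in $O(d)$ steps, for any fixed gap between the pretrained biases.

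In the second, both layers follow gradient flow on an unending stream of facts whose fact-specific keys are orthogonal. For almost every pretrained state, the readout weights that distinguish hidden answers decay as $(\log t)^{-\kappa+o(1)}$, with an explicit $\kappa$. Those that distinguish visible answers decay almost exponentially, or faster.

## 1 Introduction

A finetuned model can fail on facts that it still stores (Zheng et al., 2025). Palit et al. (2026) traced this spurious forgetting to a common shift. When keys share a component and the new answers fill only one region of the vocabulary, finetuning pushes every prediction toward that region. Facts with answers elsewhere become inaccessible, although their ranking within their own region largely survives. A slower, fact-specific erosion then destroys them.

That account treats collapse and erosion as separate processes, which suggests that removing the first costs nothing. Palit et al. try this by projecting the shared direction out of every update. The collapse disappears, but the final accuracy is $0.45$, against $0.51$ without the projection. They conclude that the projection leaves erosion untouched. There is another possibility:

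<p align="center"><i>Does the collapse protect the facts that it hides?</i></p>

We prove three results for their memory, all without weight decay.

- **A logarithmic budget.** In any network whose normalized features share a fixed direction and have bounded pretrained logits, an unused answer receives total gradient $O(\log T)$ in $T$ steps of SGD (Lemma 1).
- **Preventing the collapse makes forgetting catastrophic.** With a frozen first layer and a random stream of new facts, hidden facts last $\exp(\Omega(d^{2/3}))$ steps. The projection cuts this to $O(d)$ steps, for any fixed gap between the pretrained biases (Theorem 1).
- **An exact forgetting law.** With both layers trained by gradient flow on a stream with orthogonal fact-specific keys, the readout trace of hidden facts generically decays as a power of $\log t$. With the common shift frozen, it generically decays at least as fast as a power of $t$ (Theorem 2).

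## 2 Hidden answers receive a logarithmic budget of gradient

**Model.** A fact has a key $k=\sqrt\alpha\,\mu+\sqrt{1-\alpha}\,e$, with $0<\alpha<1$, a shared unit vector $\mu$ and a fact-specific unit vector $e\perp\mu$. The vocabulary has $V=2K\ge4$ answers, split into halves $A$ and $B$. The old facts that we follow have answers in $A$, and all new answers lie in $B$. The prediction is

$$p=\operatorname{softmax}(z),\qquad z=Ux,\qquad x=W_1k/|W_1k|,$$

where the readout $U$ absorbs the constant factor of the RMS normalization. We take its rows $w_y$ to sum to zero. This changes no prediction and is preserved by training. Matrix norms are Frobenius norms.

**Access and content.** Let $\bar w_A,\bar w_B$ be the mean rows of the two halves, and $\tilde w_y$ the row $w_y$ minus the mean of its half. The vector $v=\bar w_B-\bar w_A$ controls access to $A$. A *contrast* $c=w_y-w_{y'}$, with $y\ne y'$ in the same half, distinguishes two answers of that half. We write $P=\sum_{y\in A}p_y$ and $\nu=2/K$.

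Palit et al. observe that the rows of $A$ move only while the model gives them probability. Every such move also lowers that probability for all inputs, so the total movement limits itself.

**Lemma 1.** *Let $U_{t+1}=U_t-\eta(p_t-\mathbf 1_{y_t})x_t^\top$ for $0\le t<T$, with $0<\eta\le1$, $p_t=\operatorname{softmax}(U_tx_t)$ and $y_t\in B$. Suppose the unit vectors $x_t$ satisfy $\mu^\top x_t\ge\sqrt\alpha$ and $|U_0x_t|_\infty\le\Lambda$. Then every $y\in A$ and every contrast $c$ of $A$ satisfy*

$$\eta\sum_{t<T}p_{t,y}\le I^*:=\frac{2\log T+2\Lambda+1}{\alpha},\qquad |c_T-c_0|^2\le8\Lambda I^*.$$

The features may depend on the past in any way, so the lemma also applies to the last layer of a network trained end to end.

*Proof.* The first bound adapts the perceptron argument of Novikoff (1962). Put $I=\eta\sum_tp_{t,y}$ and $D_t=w_{y,t}-w_{y,0}$. We may assume $I\ge1$. The logits sum to zero, so $p_y\le e^{z_y}$, and hence $-D_t^\top x_t\le\log(1/p_{t,y})+\Lambda$. Expanding $D_{t+1}=D_t-\eta p_{t,y}x_t$ and using Jensen's inequality gives

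$$\alpha I^2\le|D_T|^2\le\sum_t\eta p_{t,y}\Big(2\log\frac1{p_{t,y}}+2\Lambda+1\Big)\le I\Big(2\log\frac{\eta T}{I}+2\Lambda+1\Big).$$

Thus $I\le I^*$.

For the second bound, put $q=p_{t,y}-p_{t,y'}=(p_{t,y}+p_{t,y'})\tanh(c_t^\top x_t/2)$. Then $q\,c_t^\top x_t\ge2q^2$, so

$$|c_{t+1}-c_0|^2-|c_t-c_0|^2=-2\eta q\,c_t^\top x_t+\eta^2q^2+2\eta q\,c_0^\top x_t\le4\eta\Lambda(p_{t,y}+p_{t,y'}).$$

Summing over $t$ finishes the proof. ∎

## 3 Preventing the collapse erases the old facts

We first freeze $W_1=I$ and let $d\ge3$ be the dimension of $\mu^\perp$.

**The pretrained memory.** There are $n$ old facts $(e_i,y_i)$, which use each answer of $A$ equally often. Each is recalled with logit margin at least $1$. For some constant $R$,

$$n\ge d/R,\qquad\sum_ie_ie_i^\top\preceq RI,\qquad\|U_0\|\le R\sqrt d,\qquad|U_0\mu|\le R.\tag{1}$$

For example, $d/2$ random vectors $e_i$ have a well-conditioned Gram matrix with high probability. The smallest readout that fits bounded target logits, with any prescribed bounded $U_0\mu$, then satisfies (1). We call the entries of $U_0\mu$ the *biases*, and write $\Delta$ for the smallest gap between two biases in $A$.

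**Two ways to finetune.** New facts have independent uniform vectors $e$. In a *stream*, each step uses a fresh fact with an independent uniform answer in $B$. *Plain* finetuning is the SGD of Lemma 1. *Projected* finetuning multiplies each update on the right by $I-\mu\mu^\top$.

**Recalled, stored and erased.** A fact is *recalled* if its answer ranks strictly first in the vocabulary. It is *stored* if its answer ranks strictly first within $A$ once the common part $(U_T-U_0)\mu\mu^\top$ of the update is subtracted. Otherwise it is *erased*. This test combines the two diagnostics of Palit et al.

**Theorem 1.** *For this pretrained memory and every $\epsilon>0$, there is a constant $C=C(\alpha,\eta,V,R,\epsilon)$ with the following properties.*

**(a) Plain finetuning erases very few facts.** *Draw $N\ge2$ new keys. With probability at least $1-\epsilon$, at most*

$$C\sqrt{\log N}\,\log(NT)$$

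*old facts are erased after $T$ steps. This holds simultaneously for all $T\ge1$, all answers in $B$, and all orders of presentation, with repetitions allowed.*

**(b) It hides almost all of them.** *On a stream, if $d\ge C$ and $T\ge C$, the expected fraction recalled after $T$ plain steps is at most $\epsilon$.*

**(c) Projected finetuning prevents the collapse and then erases them.** *On a stream, the expected fraction recalled is at least $1-\epsilon$ for $T\le d/C$. If $\Delta>0$, the expected fraction stored is at most $1/K+\epsilon$ for every*

$$T\ge Cd\log(2+1/\Delta).$$

The proof is in Appendix A. The number of erased facts in (a) does not depend on how many the memory holds. Taking $N=T$, almost all hidden facts survive $\exp(\Omega(d^{2/3}))$ steps of a stream. On a dataset of size polynomial in $d$, they survive $\exp(\Omega(d/\sqrt{\log d}))$ steps.

Under the projection, the model can no longer learn that $A$ is unused by changing a bias. It keeps lowering the answers of $A$ along each new key instead, and these corrections overwrite the memory. The proof shows that the old facts' logits become exponentially close to those of a model initialized with the biases alone.

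## 4 The common shift makes forgetting logarithmic

We now train both layers, with the normalization active.

**Two layers on a stream.** Let $d>V$ be the hidden width. We take the fact-specific keys to be exactly orthonormal, which is the limiting form of the high-dimensional assumption of Palit et al. For a fact never seen before, $u=W_1e$ still has its initial value, which we take to be uniform on the unit sphere of $\mathbb R^d$. With $m=\sqrt{\alpha/(1-\alpha)}\,W_1\mu$, its normalized state is $x=(m+u)/|m+u|$.

Each new fact appears once, so the update of its own column never matters. Finetuning is therefore exactly SGD on

$$L(m,U)=\mathbb E_u\Big[\log\sum_ye^{w_y^\top x}-\bar w_B^\top x\Big]-\log K\ \ge0.$$

Like Palit et al., we study the gradient flow. Their readout is $W_2=U/\sqrt d$, and equal learning rates for $W_1$ and $W_2$ give, after rescaling time,

$$\dot U=-\nabla_UL,\qquad\dot m=-a\nabla_mL,\qquad a=\frac{\alpha}{(1-\alpha)d}.\tag{2}$$

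The common shift is $m(t)-m(0)$. Their projection amounts to freezing $m$.

**The exponent.** With $Q_0=1-u_1^2$, define

$$\psi(\theta)=\frac{\mathbb E[Q_0e^{\theta Q_0/2}]}{\mathbb E[e^{\theta Q_0/2}]}\qquad(\theta\ge0).$$

This function is increasing, with values in $[1-1/d,1]$. Let $\lambda>0$ solve $\lambda^2\psi(\lambda)=1/(aK)$, and put

$$\kappa=\frac{\lambda\psi(\lambda)}{2(d-1)},\qquad\text{so that}\qquad\sqrt{\frac{1-\alpha}{2\alpha Vd}}\le\kappa\le\frac d{d-1}\sqrt{\frac{1-\alpha}{2\alpha Vd}}.$$

Call an initial state *generic* if $m,w_1,\dots,w_{V-1}$ are linearly independent and the flow (2) does not converge to $(0,0)$.

**Theorem 2.** *Almost every initial state is generic. From a generic state, the flow (2) satisfies the following as $t\to\infty$.*

**(a)** *The answers of $A$ are hidden, and the shift keeps growing: $\mathbb EP=\Theta(1/t)$ and $|m(t)|^2\sim\lambda^{-1}\log t$.*

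**(b)** *Every contrast of $A$ obeys*

$$|c(t)|=(\log t)^{-\kappa+o(1)}.$$

**(c)** *Every contrast of $B$ obeys $|c(t)|\le\exp(-\Omega(t/\log t))$.*

**(d)** *If $m$ is instead frozen, every contrast of $A$ obeys $|c(t)|\le t^{-\Omega(1)}$ when $|m|>1$, and $|c(t)|\le e^{-\Omega(t)}$ when $|m|<1$.*

*The implicit constants may depend on $d,V,\alpha$ and the initial state.*

The proof is in Appendix B. The half that the shift favors loses its readout trace quickly, while the half that it hides keeps it. For the sizes of Palit et al. ($d=128$, $V=32$, $\alpha=1/2$), $\kappa\approx0.011$.

**Why a power of the logarithm appears.** A contrast decays at a rate equal to the probability of its answers times the variance of the features along it. Hiding reduces the first factor to $1/t$. The growing shift makes the normalized features nearly parallel, which reduces the second to $1/|m|^2\asymp1/\log t$. The integral of $1/(t\log t)$ is $\log\log t$.

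**What this means for individual facts.** Suppose the pretrained rows form a regular simplex orthogonal to $m$. Reflection across $c(0)^\perp$ then exchanges two rows and fixes the other rows and $m$. The flow preserves this symmetry, so $c(t)$ stays parallel to $c(0)$ and orthogonal to $m(t)$. Before normalization, every old fact's logit gap between these two answers is multiplied by exactly $|c(t)|/|c(0)|$.

## 5 Discussion

That suppressed knowledge can survive is known from experiments. Mai et al. (2024) find that finetuning on a subset of classes preserves the ranking among the absent ones, so that one added bias restores much of their accuracy. Luo et al. (2026) observe fast suppression and slow representational drift in Transformers, and Caccia et al. (2022) protect old classes by explicitly masking their logits. Theorem 1 shows that suppression acts as such a mask, bounds what leaks through it, and shows that removing it destroys the memory.

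On the theoretical side, Gao et al. (2019) show that the embeddings of unused tokens drift in a common direction, and logarithmic growth of weights is familiar from separable classification (Soudry et al., 2018). Closest to Theorem 2, Lazić et al. (2026) prove that the rows of unused labels contract toward each other under weight decay. We determine the rate without weight decay, in a model whose features are learned. The resulting power of $\log t$ has the same long-time form as the curve that Ebbinghaus (1885) fitted to his own retention, although we claim no common mechanism.

**Limitations.** Neither theorem covers a trained first layer with overlapping fact-specific keys. That case has the additional drift of hidden states that drives erosion in the simulations of Palit et al., so we do not claim to explain their two accuracies. Theorem 2 is asymptotic and concerns the size of weights, not accuracy. Its new facts are never memorized, so it has no spontaneous recovery. Weight decay and adaptive optimizers are not covered, and the power $3/2$ obtained from Theorem 1(a) may not be optimal.

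## Appendix A Analysis with one trained layer

Constants may depend on $\alpha,\eta,V,R,\epsilon$, and $\sigma=\sqrt{1-\alpha}$. It suffices to prove each claim with $\epsilon$ replaced by a multiple of it that depends only on $V$. For a uniform unit vector $e\in\mathbb R^d$, we use the standard bounds

$$\mathbb E|De|^2=\frac{\|D\|^2}d,\qquad\mathbb E|De|^4\le\frac{3\|D\|^4}{d^2},\qquad\Pr\Big(|w^\top e|>\frac{r|w|}{\sqrt d}\Big)\le2e^{-r^2/2}.\tag{3}$$

By Hölder's inequality, the first two give $\mathbb E|De|\ge\|D\|/\sqrt{3d}$.

### A.1 Few facts are erased

By (1), (3) and a union bound, with probability $1-\epsilon$ all new keys satisfy $|U_0k|_\infty\le\Lambda:=C\sqrt{\log N}$. If fact $i$ is erased, some contrast of $A$ has $|(c_T-c_0)^\top e_i|\ge1$. By (1) and Lemma 1, each contrast accounts for at most $R|c_T-c_0|^2\le8R\Lambda I^*$ such facts. This proves (a).

### A.2 Plain finetuning collapses and projected finetuning does not

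Let $\ell_t$ be the loss of the $t$-th fact of the stream. It is convex in $U$, and its gradient has norm at most $\sqrt2$. Hence

$$\|U_{t+1}-U_0\|^2\le\|U_t-U_0\|^2-2\eta\big(\ell_t(U_t)-\ell_t(U_0)\big)+2\eta^2.$$

This also holds for the projected run, because there $(U_t-U_0)\mu=0$. Since $\mathbb E\ell_t(U_0)\le C$, both runs satisfy

$$\mathbb E\|U_T-U_0\|^2+2\eta\sum_{t<T}\mathbb E\ell_t(U_t)\le CT.\tag{4}$$

**Projected run.** Fact $i$ is still recalled unless $|(U_T-U_0)e_i|\ge1/\sqrt2$. By (1) and (4), the expected number of failures is at most $CT$. This proves the first claim of (c).

**Plain run.** Here $v_{t+1}=v_t+\nu\eta P_tk_t$. Put $J=\nu\eta\sum_{t<T}P_t$, and let $\bar\ell_t$ be the loss at step $t$ averaged over the answer in $B$. By Jensen's inequality,

$$P_t\ge e^{-\bar\ell_t-v_t^\top k_t}\ge e^{-\bar\ell_t-|v_0^\top k_t|-J}.$$

Applying it again over $t$ gives

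$$Je^J\ge\nu\eta Te^{-Y},\qquad Y=\frac1T\sum_t\big(\bar\ell_t+|v_0^\top k_t|\big).$$

By (4), $\mathbb EY\le C$. So for $T\ge C$, we have $J\ge\frac12\log T$ with probability $1-\epsilon$.

The correct logit of fact $i$ minus the mean logit of $B$ equals $\tilde w_{y_i}^\top k_i-v^\top k_i$. We bound its initial value and its two changes.

- By (1), it is initially at most $C$ for all but $\epsilon n$ facts.
- By Lemma 1 with $\Lambda=C\sqrt{\log T}$, the first term changes by at most $C\log^{3/4}T$, with probability $1-\epsilon$.
- The vector $v_T-v_0$ has norm at most $J$ and component $\sqrt\alpha J$ along $\mu$. So $v^\top k_i$ increases by at least $\alpha J/2$ for all but $4R/\alpha^2$ facts.

For large $T$, the difference is negative for all remaining facts. This proves (b).

### A.3 Projected finetuning forgets its initial state

Write $U_t=U_0\mu\mu^\top+X_t$ and $\beta=\sqrt\alpha\,U_0\mu$. Then

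$$z=\beta+\sigma X_te,\qquad X_{t+1}=X_t-\eta\sigma(p-\mathbf 1_y)e^\top.$$

As in stability analyses of SGD (Hardt et al., 2016), we run a second copy $X'_t$ on the same data. It starts from $X'_0=0$.

**Both runs usually have moderate norm.** We have $p^\top z\ge\max_yz_y-\log V$, and the entries of $Xe$ sum to zero. Hence $\sigma p^\top Xe\ge|Xe|/C-C$. Also $\mathbb E[\mathbf 1_y^\top Xe]=0$. Conditioning on the past, we obtain

$$\mathbb E_t\|X_{t+1}\|^2\le\|X_t\|^2-\frac{\|X_t\|}{C\sqrt d}+C.$$

For $T\ge d$, it follows that $\sum_{t<T}\mathbb E\|X_t\|\le CT\sqrt d$, and likewise for $X'$. Call step $t$ *good* if $\|X_t\|+\|X'_t\|\le M\sqrt d$. For a large constant $M$, Markov's inequality shows that at least half of the steps are good with probability $1-\epsilon$.

**Good steps contract the difference.** Put $D_t=X_t-X'_t$. Softmax is the gradient of a convex $1$-smooth function, so $|p-p'|^2\le(p-p')^\top(z-z')$. Therefore

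$$\|D_{t+1}\|^2\le\|D_t\|^2-\eta(p-p')^\top(z-z').$$

At a good step, $z$ and $z'$ are bounded by a constant with conditional probability at least $11/12$. On that event, $(p-p')^\top(z-z')\ge|D_te|^2/C$, because $z-z'$ sums to zero. By (3) and the Cauchy–Schwarz inequality, the complementary event carries at most half of $\mathbb E_t|D_te|^2$.

A good step thus multiplies $\|D_t\|^2$ by at most $1-1/(Cd)$ in conditional expectation, and no step increases it. Dividing $\|D_t\|^2$ by this factor once for each earlier good step gives a supermartingale. By Markov's inequality and (1), with probability $1-2\epsilon$,

$$\frac1n\sum_i|D_Te_i|^2\le Ce^{-T/(Cd)}.\tag{5}$$

**The second run is at chance.** The law of $X'_T$ is invariant under rotations of $\mu^\perp$, so $z'_i=\beta+\sigma X'_Te_i$ has the same law for every $i$. The old answers are balanced, so the expected fraction ranked strictly first within $A$ is at most $1/K$.

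It remains to exclude near ties. The gap between two logits of $A$ has the law of $g+\varrho\,\xi$. Here $|g|\ge\sqrt\alpha\Delta$ is fixed, $\xi$ is one coordinate of a uniform unit vector, and $\varrho\ge0$ is independent of $\xi$. The density of $|\xi|$ is nonincreasing, so it is at most $1/r$ at $r$. Hence

$$\Pr\big(|g+\varrho\,\xi|\le\epsilon|g|\big)\le\frac{2\epsilon}{1-\epsilon}.$$

For $T\ge Cd\log(2+1/\Delta)$, (5) implies that $|D_Te_i|<\epsilon\sqrt\alpha\Delta/2$ for all but $\epsilon n$ facts. The two runs then rank $A$ identically, except on an expected fraction $O(\epsilon)$ of the facts. This proves (c). ∎

## Appendix B Analysis with both layers trained

### B.1 Notation and gradients

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,V,a$ and the initial state. Write $h=m+u$, $\rho=|h|$, $\hat m=m/|m|$ and $\bar P=\mathbb EP$.

Since $d\ge5$, we have $\sup_m\mathbb E\rho^{-3}<\infty$, and $L$ is $C^2$. The energy bound $\int(\|\dot U\|^2+|\dot m|^2/a)\,dt\le L(0)$ shows that the flow exists for all $t\ge0$, with $\|U\|+|m|=o(\sqrt t)$.

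A contrast in either half satisfies

$$\dot c=-\mathbb E[(p_y-p_{y'})x]=-\mathbb E[\bar p\,xx^\top]\,c,\qquad\bar p=\int_0^1p_y^rp_{y'}^{1-r}\,dr.\tag{6}$$

All contrasts are therefore bounded. Consequently $\bar p\asymp P$ in $A$, and $\bar p\asymp1-P$ in $B$.

Let $\chi_A(x)=\log\big(K^{-1}\sum_{y\in A}e^{\tilde w_y^\top x}\big)\ge0$. Define $\chi_B$ likewise, and put $\chi=\chi_A-\chi_B$. The integrand of $L$ and the probability of $A$ are

$$\ell=\chi_B+\log(1+e^{-v^\top x+\chi}),\qquad P=\operatorname{sigmoid}(-v^\top x+\chi).\tag{7}$$

Both $\chi$ and $\nabla\chi$ are bounded. Also $|\nabla\chi_B|\le\epsilon_B$, where $\epsilon_B$ is the largest norm of a contrast of $B$. Differentiating (7) gives

$$\dot v=\nu\,\mathbb E[Px],\qquad\dot m=a\,\mathbb E\big[\rho^{-1}(I-xx^\top)\big(P(v-\nabla\chi)-\nabla\chi_B\big)\big].\tag{8}$$

### B.2 The loss tends to zero

Let $U^\beta$ have rows $\beta\hat m/2$ on $B$ and $-\beta\hat m/2$ on $A$. With $r=|m|$,

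$$L(m,U^\beta)=\mathbb E\log(1+e^{-\beta\phi_r}),\qquad\phi_r=\frac{r+u_1}{\sqrt{r^2+2ru_1+1}}.$$

Almost surely $\partial_r\phi_r>0$, and $\phi_r>0$ when $r\ge1$. We set $\phi_\infty=1$.

**The only critical point with $|m|<1$ is the origin.** In this region $x$ has full support, so $L$ is strictly convex in $U$. At a critical point, $U$ is the unique minimizer. It is therefore invariant under permutations within the halves and under orthogonal maps fixing $m$. If $m=0$, this forces $U=0$. Otherwise $U=U^\beta$, with $\beta>0$ because $\mathbb E\phi_r>0$. But then $\partial_rL<0$, a contradiction.

**Either $L\to0$ or the flow converges to the origin.** The energy bound gives times $t_j\to\infty$ with $t_j\|\nabla L\|^2\to0$. Pass to a subsequence on which $|m|\to r\in[0,\infty]$.

If $r\ge1$, convexity gives

$$L(m,U)\le L(m,U^\beta)+\|\nabla_UL\|\,\|U-U^\beta\|.$$

The last term vanishes along $t_j$. Letting $j\to\infty$ and then $\beta\to\infty$ shows that $L\to0$.

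If $r<1$, then $L\ge|v|/C-C$ at these times, by (7). So $U(t_j)$ is bounded, and a subsequence converges to a critical point, which must be the origin. Each crossing of a fixed small annulus around the origin lowers $L$ by a fixed amount. Hence the whole trajectory converges to it.

**Almost every state is generic.** At the origin, the function of $(r,\beta)$ above has $\partial_r^2L=0$ and $\partial_r\partial_\beta L\ne0$. So the Hessian has a negative eigenvalue. The center-stable manifold theorem (Shub, 1987, Theorem III.7) says that orbits staying near such a fixed point lie in a $C^1$ submanifold of positive codimension. The states converging to the origin lie in countably many preimages of this submanifold under the flow, and so form a null set. Linear dependence is also a null condition.

From now on the state is generic, so $L\to0$ and $\bar P\le L\to0$.

### B.3 The contrasts of $B$ become negligible

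Uniformly in $m$ and in the unit vector $\xi$, we have $|\xi^\top h|\gtrsim1$ with probability at least $1/2$. Also $\Pr(P>1/2)\to0$. By (6), each contrast of $B$ eventually satisfies

$$\frac{d}{dt}\log|c|\le-\frac1{C(1+|m|^2)}.\tag{9}$$

Since $|m|^2=o(t)$, $\epsilon_B$ decays faster than every power of $t$.

**Coordinates.** Put $b=|v|$, $\omega=v/b$ and $s=\omega^\top m$. The subscripts $\parallel$ and $\perp$ refer to $\omega$. By (7), $v^\top x=b(s+u_\parallel)/\rho$ tends to infinity in probability. Hence

$$b\to\infty,\qquad\liminf s\ge1,\qquad\frac{bs}{1+|m|}\to\infty.\tag{10}$$

For the last claim, use $\rho\ge|m|-1$ when $|m|\ge2$.

**A new clock.** Let $d\tau=\bar P\,dt$, denote $d/d\tau$ by a prime, and write $\langle f\rangle=\mathbb E[Pf]/\bar P$. Then

$$b'=\nu\langle x_\parallel\rangle,\qquad\omega'=\frac\nu b\langle x_\perp\rangle,$$

so $\tau\to\infty$. We write $\mathcal E$ for any term with $\int|\mathcal E|\,d\tau<\infty$. This includes the contribution of $\nabla\chi_B$, even after multiplication by powers of $b$ and $|m|$. We repeatedly use the following comparison rule:

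> If $f'\le-1/(C\tau)+\mathcal E$ at all late times when $f\ge f_0$, then $\limsup f\le f_0$.

Indeed, $f$ must return below $f_0$ at arbitrarily late times, and its later excursions are bounded by the tail of $\int|\mathcal E|$.

With $H=h_\perp^\top m_\perp$, equation (8) becomes

$$s'=\Big\langle\rho^{-1}\Big(ab|x_\perp|^2+O(|x_\perp|)+\frac{\nu H}b\Big)\Big\rangle+\mathcal E,\tag{11}$$

$$\tfrac12(|m_\perp|^2)'=-\Big\langle\Big(\frac{abx_\parallel}{\rho^2}+\frac{\nu s}{b\rho}\Big)H\Big\rangle+O\big(|m_\perp|\langle\rho^{-1}\rangle\big)+\mathcal E.\tag{12}$$

### B.4 The common shift diverges

We have $H\ge|m_\perp|^2-|m_\perp|\ge-1/4$. Young's inequality turns (11) into

$$s'\ge\Big\langle\rho^{-1}\Big(\frac{ab}2|x_\perp|^2-\frac Cb\Big)\Big\rangle+\mathcal E.\tag{13}$$

Fix $S$ and consider late times with $s\le S$. Constants in this subsection may depend on $S$. Choose $\delta\le1/2$ so that $N=\{|x_\perp|>\delta\}$ has probability at least $1/2$ for every $m_\perp$. This is possible because $|h_\perp|\le2\delta(S+1)$ outside $N$. Split the complement of $N$ into $F_+$ and $F_-$ according to the sign of $x_\parallel$.

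On $F_+$, (7) gives $P\lesssim\inf_NP\lesssim\mathbb E[P1_N]$. Hence $\langle(1+\rho^{-1})1_{F_+}\rangle\lesssim\langle1_N\rangle$.

The set $F_-$ is empty unless $s=1-\varepsilon$ with $\varepsilon>0$, and then $\varepsilon=o(1)$ by (10). On $F_-$, we have $|h_\perp|\le\varepsilon$, and $u$ lies in the cap $\{u_\parallel<-1+\varepsilon\}$, where $u_\perp$ has bounded density. So $\mathbb E[(1+\rho^{-1})1_{F_-}]\lesssim\varepsilon^{d-2}$. On the whole cap $P\gtrsim1$, so $\bar P\gtrsim\varepsilon^{(d-1)/2}$. Since $d>3$, we get $\langle(1+\rho^{-1})1_{F_-}\rangle=o(1)$.

Together, these bounds give $\langle1_N\rangle\gtrsim1$ and $\langle\rho^{-1}1_{N^c}\rangle\lesssim1$. By (10) and (13),

$$s'\ge\frac b{C(1+|m|)}-\frac Cb+\mathcal E\ge1+\mathcal E.$$

As $S$ was arbitrary, $s\to\infty$.

### B.5 The shift and the readout grow together

**Their directions align.** Uniformly in $u$, we now have $\rho\sim|m|$ and $x_\parallel\sim s/|m|$. Fix $\varepsilon>0$ and suppose $|m_\perp|\ge\varepsilon s$. Then $H\gtrsim|m|^2$ and $|x_\perp|\gtrsim1$. By (10) and (12),

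$$(|m_\perp|^2)'\le-\frac{bs}{C|m|}+C+\mathcal E\le-1+\mathcal E,$$

while (13) gives $s'\ge\mathcal E$. The comparison rule for $|m_\perp|^2-\varepsilon^2s^2$ yields $|m_\perp|=o(s)$. Consequently $\rho\sim s$, $x\to\omega$ uniformly, and $b\sim\nu\tau$.

Put $\theta=b/s^2$ and $Q=|h_\perp|^2$. Equations (11) and (12) simplify to

$$(s^2)'=\big\langle(2a+o(1))\,\theta Q+(2\nu+o(1))H/b\big\rangle+o(1)+\mathcal E,\tag{14}$$

$$(|m_\perp|^2)'=-\big\langle(2a+o(1))\,\theta H+(2\nu+o(1))H/b\big\rangle+o(1)+\mathcal E.\tag{15}$$

**The ratio $\theta$ is bounded below.** Let $f=s^2+3|m_\perp|^2\sim s^2$. If $|m_\perp|\ge3$, then $0<Q\le\frac83H$, so $f'\le o(1)+\mathcal E$. Otherwise $f'\le C\theta+o(1)+\mathcal E$. Since $\theta\lesssim1$ whenever $f\ge\tau$, the comparison rule for $f-C\tau$ gives $f=O(\tau)$. So $\theta\gtrsim1$, and (15) then shows that $m_\perp$ is bounded.

**It is bounded above.** We have $P\asymp\operatorname{sigmoid}(-bx_\parallel)$. Both this function and $|x_\perp|^2$ decrease with $x_\parallel>0$, so they are nonnegatively correlated. Hence $\langle Q\rangle\gtrsim\mathbb EQ\gtrsim1$. By (14), $s^2\gtrsim\tau$, so $\theta\asymp1$.

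**It converges.** Uniformly in $u$, we have $bx_\parallel=b-\theta Q/2+o(1)$ and $\chi(x)=\chi(\omega)+o(1)$. Therefore

$$P=(1+o(1))\,e^{-b+\chi(\omega)}\,e^{\theta Q/2}.\tag{16}$$

Pairing $u_\perp$ with $-u_\perp$ in this weight shows that $\langle H\rangle\ge|m_\perp|^2-o(1)$. By (15), $m_\perp\to0$. Then $\langle Q\rangle=\psi(\theta)+o(1)$, and (14) gives

$$(1/\theta)'=\frac1b\Big(2a\theta\psi(\theta)-\frac\nu\theta+o(1)\Big)+\mathcal E.$$

The function $2a\theta\psi(\theta)-\nu/\theta$ is increasing and vanishes at $\lambda$. Applying the comparison rule in both directions gives $\theta\to\lambda$.

By (16), $\dot b\asymp e^{-b}$, so $b=\log t+O(1)$. Thus

$$\bar P\asymp1/t,\qquad\tau\sim\nu^{-1}\log t,\qquad|m|^2\sim s^2\sim\nu\tau/\lambda.$$

This proves (a). Together with (9), it proves (c).

### B.6 The decay of a hidden contrast

For a contrast of $A$, (6) reads $c'=-\Sigma c$, where $\Sigma=\langle g(x)\,xx^\top\rangle$ and $g=\bar p/P$. The function $g$ depends only on the logits $\tilde w_y^\top x$ of $A$. It is bounded below, uniformly Lipschitz, and equal to $1/K$ when these logits vanish. By (16) and $m_\perp\to0$,

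$$\Sigma_{\parallel\parallel}=g(\omega)+o(1),\qquad\Sigma_{\perp\parallel}=o(1/s),\qquad\Sigma_{\perp\perp}=\frac1{s^2}\Big(\frac{g(\omega)\psi(\lambda)}{d-1}I+o(1)\Big).$$

Also $|\omega'|=o(1/s)$. Hence $c_\parallel\to0$ for every contrast of $A$, and so $g(\omega)\to1/K$. Using $K\nu=2$ and $s^2\sim\nu\tau/\lambda$, we obtain

$$c_\parallel'=-\Big(\frac1K+o(1)\Big)c_\parallel+o(1/s)|c_\perp|,\qquad|c_\perp|'=-\frac{\kappa+o(1)}\tau|c_\perp|+o(1/s)|c_\parallel|.$$

The contrast never vanishes, since it solves a linear equation. There are two cases.

**Case 1: $|c_\parallel|\le|c_\perp|$ at arbitrarily late times.** While $r=c_\parallel/|c_\perp|$ lies in $[-1,1]$, it obeys $r'=-(1/K+o(1))r+o(1/s)$. So it eventually stays in this interval, and $r=o(1/s)$ because $s\asymp\sqrt\tau$. Then $(\log|c_\perp|)'=-(\kappa+o(1))/\tau$, which gives

$$|c|=\tau^{-\kappa+o(1)}=(\log t)^{-\kappa+o(1)}.$$

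**Case 2: $|c_\parallel|>|c_\perp|$ at all late times.** Then

$$|c|\le Ce^{-\tau/(2K)}.\tag{17}$$

To prove (b), it remains to exclude this case.

### B.7 A generic contrast cannot decay quickly

The flow commutes with orthogonal maps of the hidden space. By uniqueness, a reflection that fixes the state at one time fixes it at all times. Hence the span $\mathcal S$ of $m$ and the rows is constant, and linear independence is preserved. Since $d>V$, there is a unit vector $\zeta\perp\mathcal S$.

Assume (17) and fix a large $\tau_0$. Choose $\xi\in\mathcal S$ such that, at time $\tau_0$, we have $w_y^\top\xi=1/2=-w_{y'}^\top\xi$, while $m$ and the other rows are orthogonal to $\xi$.

Rotate the solution by $\exp(\varepsilon(\zeta\xi^\top-\xi\zeta^\top))$ and differentiate at $\varepsilon=0$. This gives a solution of the linearized flow,

$$\delta m=(m^\top\xi)\zeta,\qquad\delta U=(U\xi)\zeta^\top.$$

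Its size $Y=(\|\delta U\|^2+|\delta m|^2/a)^{1/2}$ is at most $1$ at time $\tau_0$. The constants below do not depend on $\tau_0$ or $\xi$.

**This perturbation grows slowly.** Let $q$ be the uniform distribution on $B$. We compute the Hessian of $L$ in the direction $(\delta m,\delta U)$, using $U\zeta=0$. After dropping the nonnegative softmax term, it is at least

$$\mathbb E\Big[2(p-q)^\top\delta U\,\delta x-(p-q)^\top z\,\frac{|\delta m|^2\big(1-3(\zeta^\top x)^2\big)}{\rho^2}\Big].$$

Here $|\delta x|\le|\delta m|/\rho$, $|\zeta^\top x|\le1/\rho$ and $|p-q|\lesssim P+\epsilon_B$. At late times, (7) also gives

$$(p-q)^\top z=x^\top\nabla\chi_B-P\big(bx_\parallel-O(1)\big)\le\epsilon_B.$$

The Hessian is therefore at least $-C(\bar P/s+\epsilon_B)Y^2$, so $(\log Y)'\le C/s+\mathcal E$. For large $\tau_0$, this gives $Y\le Ce^{(\tau-\tau_0)/(8K)}$.

**It keeps the contrast large.** Put $\gamma=c^\top\xi$, so that $\delta c=\gamma\zeta$ and $\gamma(\tau_0)=1$. The logits vary by

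$$\delta z=\delta U\,x-z\,\frac{x^\top\delta m}{\rho}.$$

This is $O(Y)$, since $|z|\lesssim b\asymp s^2$ and $|x^\top\delta m|\le|\delta m|/\rho$. Hence $|\delta\bar p|\lesssim\bar pY$. Linearizing (6) and taking the component along $\zeta$ gives

$$\gamma'=-(\zeta^\top\Sigma\zeta)\,\gamma+O(|c|\,Y),\qquad0\le\zeta^\top\Sigma\zeta\lesssim s^{-2}.$$

For large $\tau_0$, the integrating factor $\Gamma=\exp\int_{\tau_0}^\tau\zeta^\top\Sigma\zeta$ is at most $e^{(\tau-\tau_0)/(8K)}$. By (17),

$$|\Gamma\gamma-1|\le C\int_{\tau_0}^\infty e^{-\tau/(2K)}e^{(\tau-\tau_0)/(4K)}\,d\tau\le Ce^{-\tau_0/(2K)}\le\frac12.$$

So $|\xi|\,|c|\ge\frac12e^{-(\tau-\tau_0)/(8K)}$ for all $\tau\ge\tau_0$. This contradicts (17) and proves (b).

### B.8 Freezing the shift

Equations (6) and (7), and the equation for $\dot v$ in (8), still hold when $m$ is frozen.

If $|m|<1$, then $L\ge|v|/C-C$, so $U$ is bounded. Thus $\bar p\gtrsim1$, and $\mathbb E[xx^\top]$ is positive definite. Equation (6) gives exponential decay.

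If $|m|>1$, let $O$ fix $m$ and negate $m^\perp$. Both $U(t)$ and $U(t)O$ solve the same convex gradient flow, so their distance cannot increase. Hence the part of $v$ orthogonal to $m$ is bounded.

Put $\phi=\hat m^\top x\gtrsim1$ and $\beta=\hat m^\top(v(t)-v(0))$. Then $0\le\dot\beta\le\nu\bar P$ and $\bar p\asymp P\asymp e^{-\beta\phi}$. The function $F=\mathbb Ee^{-\beta\phi}$ satisfies $-\dot F\le\dot\beta F\lesssim F^2$, so $F\gtrsim1/(1+t)$.

By rotational symmetry, the eigenvalues of $\mathbb E[e^{-\beta\phi}xx^\top]$ are

$$\mathbb E[e^{-\beta\phi}\phi^2]\qquad\text{and}\qquad\frac{\mathbb E[e^{-\beta\phi}(1-\phi^2)]}{d-1}.$$

Both are at least $F/C$. For the second, this is because the two factors decrease with $\phi$ and are thus nonnegatively correlated. By (6), $\frac d{dt}\log|c|\le-1/(C(1+t))$, which proves (d). ∎
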